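# Which Momentum in Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum Value Iteration (MoVI) selects actions with a moving average of past $q$-functions and evaluates them with the latest one. We ask which other averages could be used, and we determine all summable weight sequences for which the scheme converges on every finite discounted MDP. They form three explicit families. Nesterov's momentum, a fixed delay and the mean of the last two $q$-functions always converge. The mean of the last three, a twice-smoothed average and any sequence with a negative weight can cycle, without any approximation error. With two or more evaluation steps per iteration, the exponential moving average of MoVI is the only choice left. In turn-based zero-sum games, every nontrivial choice can cycle.

## 1 Introduction

Many Reinforcement Learning (RL) algorithms are approximate versions of Value Iteration (VI), and many of them average past estimates to reduce noise. Momentum Value Iteration (MoVI, Vieillard et al., 2020a) does so in an unusual way. It treats the $q$-function as a gradient, so the average enters the greedy step only, while the evaluation step still uses the last $q$-function. The argument that proves the convergence of VI then breaks down, because the update is not a contraction, and is not even continuous.

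Optimization offers many kinds of momentum besides the heavy ball: Nesterov's, mixtures of several time scales, optimistic extrapolation. Implementations suggest still others, since one may store only a few networks, or read the average through a delayed or smoothed copy. Each amounts to a choice of weights on past $q$-functions. Which of these choices give a correct algorithm?

We define the general scheme in Section 3 and answer the question in Section 4, for all summable weights of any sign. The boundary is hard to guess. For instance, a twice-smoothed average can cycle, always converges when delayed by one iteration, and can cycle again when delayed by two. In Section 5 we solve the same problem for modified policy iteration, where the answer singles out the weights of MoVI, and for turn-based games. Section 6 compares these results with earlier work, and Section 7 gives a counterexample that can be checked by hand. The remaining proofs are in the appendix.

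## 2 Background

**Markov Decision Processes.** An MDP has finite state and action sets, a transition kernel $P$, a reward $r$ and a discount $\gamma\in(0,1)$. For a policy $\pi$, write $\langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a)$. The Bellman operators are $T_\pi q=r+\gamma P\langle\pi,q\rangle$ and $T_*q=r+\gamma P\max_aq(\cdot,a)$. Their fixed points are $q_\pi$ and $q_*$, and $v_*=\max_aq_*(\cdot,a)$. We write $\pi\in\mathcal G(q)$ if $\langle\pi,q\rangle=\max_aq(\cdot,a)$. Such a policy satisfies the standard bound
$$\|q_*-q_\pi\|_\infty\le\frac{2\gamma}{1-\gamma}\|q_*-q\|_\infty.\tag{1}$$

**Momentum Value Iteration.** With a constant mixture rate $\beta\in[0,1)$, errors $\epsilon_k$ and $h_0=q_0$, MoVI iterates
$$\pi_{k+1}\in\mathcal G(h_k),\qquad q_{k+1}=T_{\pi_{k+1}}q_k+\epsilon_{k+1},\qquad h_{k+1}=\beta h_k+(1-\beta)q_{k+1}.$$

## 3 Value iteration with a momentum kernel

A *kernel* is a real sequence $w=(w_j)_{j\ge0}$ with $\sum_j|w_j|<\infty$ and $\sum_jw_j=1$. Setting $q_k=q_0$ for $k<0$, we study
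$$\begin{cases}h_k=\sum_{j\ge0}w_jq_{k-j}\\ \pi_{k+1}\in\mathcal G(h_k)\\ q_{k+1}=T_{\pi_{k+1}}q_k+\epsilon_{k+1}.\end{cases}\tag{2}$$
We identify $w$ with the series $w(z)=\sum_jw_jz^j$. VI corresponds to $w=1$, and MoVI to
$$E_\beta(z)=\frac{1-\beta}{1-\beta z}.$$
Unless stated otherwise, the scheme is exact, that is, $\epsilon_k=0$.

We call $w$ **safe** if $q_k\to q_*$ for every MDP, every $q_0$ and every way of breaking ties. This is equivalent to asking that $\pi_k$ be optimal for all large $k$. Indeed, $q_k\to q_*$ implies $h_k\to q_*$, which makes the greedy policies eventually optimal. Conversely, $T_\pi$ contracts towards $q_*$ whenever $\pi$ is optimal.

We say that $w$ **cycles** if there is $\gamma_0<1$ with the following property. For every $\gamma\in(\gamma_0,1)$, there is an MDP with discount $\gamma$ on which the sequence $(q_k)$, started from $q_0=0$ with ties broken by the smallest index, is eventually periodic and does not converge. Such a run produces suboptimal policies infinitely often.

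## 4 Analysis

### 4.1 The safe kernels

We write $*$ for convolution and $\delta_j$ for the unit mass at $j$. An *inverse* of $w$ is a two-sided sequence $b\in\ell^1(\mathbb Z)$ with $b*w=\delta_0$. It is unique when it exists.

**Theorem 1.** *A kernel $w$ is safe if and only if it is nonnegative and belongs to one of the following families.*

- **(I)** *$w$ has an inverse $b$ with $b_j\le0$ for all $j\ne0$.*
- **(II)** *$w$ has an inverse $b$ with $b_j\ge0$ for all $j\ne0$.*
- **(III)** *For some integer $d\ge1$, some $\alpha\in[0,1]$ and some $\beta\in[0,1)$,*
$$w(z)=\big(\alpha+(1-\alpha)z^d\big)E_\beta(z^d).$$

*Every other kernel cycles.*

The three families converge for different reasons. In family (I), which consists of the normalized summable renewal sequences, the averaged value of the selected actions is at least that of the best fixed action. In family (II) this inequality is reversed, which forces $q_k$ to lie asymptotically above its own average $h_k$. In family (III), $q_k$ lies asymptotically above $q_{k-d}$. This last family is not a sign condition on $b$: the inverse may alternate in sign, or fail to exist.

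The main work is to show that there is no fourth reason. We prove that if $w$ does not cycle, then for each period some single linear inequality on periodic signals is preserved by the greedy step. Duality turns this into a system of convolution equations, which we solve as the period tends to infinity.

The table gives some examples, with $\beta,\beta'\in(0,1)$ and $\theta>0$. They are verified in Appendix C.4.

| Momentum | $w(z)$ | Outcome |
|---|---|---|
| Heavy ball (MoVI) | $E_\beta$ | safe |
| Nesterov | $1-\beta+\beta E_\beta$ | safe |
| Several time scales | convex combination of $E_{\beta_i}$ | safe |
| Pure delay | $z^d$ | safe |
| Delayed heavy ball | $z^dE_\beta$ | safe iff $d\le1$ |
| Twice smoothed, with delay $d\ge0$ | $z^dE_\beta E_{\beta'}$ | safe iff $d=1$ |
| Window of length $M$ | $(1+\dots+z^{M-1})/M$ | safe iff $M\le2$ |
| Optimistic extrapolation | $1+\theta-\theta z$ | cycles |
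| Negative momentum | $E_{-\beta}$ | cycles |

**Corollary 1.** *A finitely supported kernel is safe if and only if $w(z)=\alpha+(1-\alpha)z^d$ for some $\alpha\in[0,1]$ and $d\ge1$.*

Averaging i.i.d. noise with $w$ multiplies its variance by $\sum_jw_j^2$. A safe kernel with finite support can therefore at best halve this variance. In particular, truncating the weights of MoVI after three or more terms always destroys safety.

### 4.2 Error propagation

Safe kernels also tolerate errors, with constants that depend neither on the kernel nor on the size of the MDP.

**Proposition 1.** *Let $w\ge0$, and let $\epsilon=\limsup_k\|\epsilon_k\|_\infty<\infty$. Then*
$$\limsup_k\|q_*-h_k\|_\infty\le\begin{cases}\dfrac{\epsilon}{1-\gamma}&\text{in family (I),}\\[2mm]\dfrac{(1+\gamma)\epsilon}{(1-\gamma)^2}&\text{in families (II) and (III).}\end{cases}$$

By (1), all of family (I) retains the classical asymptotic loss bound $2\gamma\epsilon/(1-\gamma)^2$ of approximate VI. These are worst-case bounds, and we make no claim about compensation between errors.

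### 4.3 About the discount factor

The general counterexamples come from a compactness argument, which controls neither their size nor $\gamma_0$. For windows we can be explicit, and the failure occurs at ordinary discounts.

**Proposition 2.** *If $w\ge0$ and $\gamma<1/(2-w_0)$, then $q_k\to q_*$ on every MDP with discount $\gamma$. The window of length $M\ge3$ cycles, with $\gamma_0=M/(2M-2)$.*

The critical discount of the window thus lies between $M/(2M-1)$ and $M/(2M-2)$. Letting $M$ grow shows that $1/2$ is the exact threshold below which every nonnegative kernel converges.

## 5 Beyond value iteration

**Modified policy iteration.** We now replace the evaluation step of (2) by
$$q_{k+1}=(T_{\pi_{k+1}})^mq_k,\tag{3}$$
for a fixed integer $m$, and keep the definitions of Section 3. For $w=1$, this is modified policy iteration (Puterman and Shin, 1978).

**Theorem 2.** *Let $2\le m<\infty$. A kernel is safe for (3) if and only if $w=E_\beta$ for some $\beta\in[0,1)$. Every other kernel cycles.*

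The exponential average was introduced in MoVI by analogy with optimization. Theorem 2 shows that it is forced as soon as each policy is applied twice. Nesterov's momentum can then fail, and so can a greedy step that lags by a single iteration.

**Turn-based games.** In a turn-based zero-sum game, each state belongs to a maximizer or to a minimizer. At the states of the latter, $\mathcal G$ and $T_*$ use a minimum in place of the maximum. We return to $m=1$, for which plain VI converges (Shapley, 1953).

**Theorem 3.** *On turn-based zero-sum games, the only safe kernel is $w=1$. Every other kernel cycles, including $E_\beta$ for arbitrarily small $\beta>0$.*

## 6 Related work and discussion

**Algorithmic comparison.** Averaged-DQN (Anschel et al., 2017) uses a window for both selection and evaluation. Its exact form $q_{k+1}=T_*h_k$ converges for every nonnegative kernel, by contraction. Goyal and Grand-Clément (2019) and Lee (2026) put momentum in the value update, and the former show that this can diverge even with a single action. In (2), a fixed policy is always evaluated correctly, whatever the kernel, so every failure comes from the switching of actions. The mixtures in our table correspond to quasi-hyperbolic and aggregated momentum (Ma and Yarats, 2019; Lucas et al., 2019).

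**Convergence guarantees.** The results we know of concern uniform or geometric weights. Vieillard et al. (2020a) analyze the empirical mean and indicate that their argument should extend to $E_\beta$. Their inequality $T_{\pi_{k+1}}q_k\ge T_{\pi_k}q_k$ gives the easy direction of Theorem 2, and our treatment of family (III) generalizes it. Regularized counterparts are analyzed by Vieillard et al. (2020b), Liu et al. (2025), Davey et al. (2025) and Chen et al. (2026).

Davey et al. (2025) come closest to our question. They prove that truncated geometric weights converge in entropy-regularized policy iteration, when the memory is long enough compared with a function of $\gamma$. This is a sufficient condition for one family of weights in a different scheme, whereas our conditions are necessary and sufficient over all kernels.

**Other related methods.** Modified policy iteration can cycle under asynchronous updates (Williams and Baird, 1993; see also Bertsekas and Yu, 2012), and naive policy iteration can cycle in games (van der Wal, 1978). Our schemes are synchronous, and those of Theorems 1 and 3 use a single backup per iteration. The inequality behind family (I) is a weighted form of the be-the-leader lemma (Kalai and Vempala, 2005). In optimization, Goujaud et al. (2023) also disprove convergence by prescribing a cycle and then solving for a problem instance that produces it.

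## 7 An explicit cycle

Consider the window of length $M\ge3$ and a discount $\gamma>M/(2M-2)$. Let
$$n=M+1,\qquad p=\frac{M}{2\gamma(M-1)}<1.$$
The actions are the elements of $\mathbb Z_n$. The states are the $3n$ subsets of $\mathbb Z_n$ of the forms $\{i\}$, $\mathbb Z_n\setminus\{i\}$ and $\mathbb Z_n\setminus\{i,i+1\}$. The reward is $r(s,a)=\mathbf 1[a\in s]$. From $(s,a)$, the next state is

- $\mathbb Z_n\setminus\{a\}$ with probability $1-p$;
- with probability $p$, the set $\{a-1\}$ if $a\in s$, and the set $\mathbb Z_n\setminus\{a-1,a\}$ if $a\notin s$.

**The cycle.** Put $L=\frac{2(M-1)}{M-2}$, $\xi=\gamma(1-p)L>0$ and $c=\xi/(1-\gamma)$. For $k\in\mathbb Z$, read modulo $n$, define
$$v_k(s)=c+L\,\mathbf 1[k\in s],\qquad q_k=r+\gamma Pv_{k-1}.$$
Since $\gamma pL=M/(M-2)$,
$$q_k(s,a)=c-\xi\,\mathbf 1[k=a+1]+\begin{cases}1+\frac M{M-2}\mathbf 1[k=a]&\text{if }a\in s,\\[1mm]\frac M{M-2}\mathbf 1[k\notin\{a,a+1\}]&\text{if }a\notin s.\end{cases}$$
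As a function of $k\in\mathbb Z_n$, this has a unique minimum, at $a+1$. The window ending at $k$ contains every residue except $k+1$. Hence $h_k(s,a)$ has a unique maximum over $k$, at $k=a$. In both cases this maximum equals $c+\frac{M-1}{M-2}$.

It follows that action $k$ is the only greedy action at iteration $k$, in every state. Finally $q_k(s,k)=v_k(s)$, so $(q_k)_{k\in\mathbb Z}$ is a periodic solution of (2).

**Its policies.** Each state has a rewarding action, so $q_*=r+\gamma/(1-\gamma)$. On the other hand, no state reached after playing $a$ contains $a$, so a constant policy has $q_\pi=r$. Every policy on the cycle thus has loss $\gamma/(1-\gamma)$, the largest possible with rewards in $[0,1]$. For $M=3$ and $\gamma=0.9$, there are twelve states, $p=5/6$, and $v_k$ takes the values $6$ and $10$.

## 8 Conclusion

We determined which time-invariant momenta can be placed in the greedy step of dynamic programming. There are three families for VI, one for modified policy iteration, and no nontrivial one for turn-based games. Our results do not cover time-varying weights, such as the empirical mean, or exact policy evaluation ($m=\infty$). We also leave open the exact critical discount of an unsafe kernel.

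---

## Content

Appendix A proves Proposition 1, and with it the sufficiency in Theorem 1. Appendix B develops the necessary condition common to the three theorems. Appendices C, D and E prove Theorems 1, 2 and 3, and Appendix F proves Proposition 2.

## A Proof of Proposition 1

Set $\pi_k=\pi_1$ for $k\le0$, and define $\epsilon_k$ for $k\le0$ so that (2) holds for all $k\in\mathbb Z$. Let
$$v_k=\langle\pi_{k+1},q_k\rangle,\qquad u_k=\langle\pi_{k+1},h_k\rangle=\max_ah_k(\cdot,a).$$
All these sequences are bounded, since $q_{k+1}=r+\gamma Pv_k+\epsilon_{k+1}$.

For a bounded sequence $f$ of vectors, let $\operatorname{lo}(f)=\liminf_{k\to\infty}\min f_k$, the minimum being over coordinates. This functional is superadditive and shift invariant. It does not decrease when $f$ is multiplied by stochastic matrices or convolved with a nonnegative kernel.

**Upper bound.** From $v_*-v_k\ge\langle\pi_{k+1},q_*-q_k\rangle$ we get $\operatorname{lo}(q_*-q)\ge\gamma\operatorname{lo}(q_*-q)-\epsilon$. Thus
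$$\operatorname{lo}(q_*-h)\ge\operatorname{lo}(q_*-q)\ge-\frac\epsilon{1-\gamma}.\tag{4}$$

**Lower bound.** Suppose that $w=\sigma*\rho$ for nonnegative kernels $\sigma,\rho$, and that
$$\operatorname{lo}(\rho*v-u)\ge-\eta.\tag{5}$$
We have
$$(\rho*q)_{k+1}-q_*=\gamma P\big((\rho*v)_k-v_*\big)+\sum_j\rho_j\epsilon_{k+1-j},$$
and $u_k-v_*\ge\min(h_k-q_*)$. Therefore
$$\operatorname{lo}(h-q_*)\ge\operatorname{lo}(\rho*q-q_*)\ge\gamma\operatorname{lo}(h-q_*)-\gamma\eta-\epsilon,$$
which gives $\operatorname{lo}(h-q_*)\ge-(\epsilon+\gamma\eta)/(1-\gamma)$. It remains to prove (5) with $\eta=0$ in family (I), and with $\eta=2\epsilon/(1-\gamma)$ in the other two.

**Family (I).** Since $q=b*h$,
$$v_k=\sum_jb_j\langle\pi_{k+1},h_{k-j}\rangle.$$
Here $\langle\pi_{k+1},h_{k-j}\rangle\le u_{k-j}$, with equality for $j=0$. So $v\ge b*u$, and convolving with $w\ge0$ gives $w*v\ge u$. This is (5) with $\rho=w$.

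**Family (II).** The same computation now gives $w*v\le u$, so
$$v_k-(w*v)_k\ge v_k-u_k=\langle\pi_{k+1},q_k-h_k\rangle.$$
Moreover,
$$q_{k+1}-h_{k+1}=\gamma P(v-w*v)_k+\epsilon_{k+1}-\sum_jw_j\epsilon_{k+1-j}.$$
Hence $\operatorname{lo}(q-h)\ge\gamma\operatorname{lo}(q-h)-2\epsilon$. It follows that $\operatorname{lo}(v-u)\ge\operatorname{lo}(q-h)\ge-\eta$, which is (5) with $\rho=\delta_0$.

**Family (III).** Let $\tilde q_k=\alpha q_k+(1-\alpha)q_{k-d}$ and $\Delta_k=q_k-q_{k-d}$. Write $\pi=\pi_{k+1}$ and $\pi'=\pi_{k-d+1}$. Since $(1-\beta)\tilde q_k=h_k-\beta h_{k-d}$, greediness gives $\langle\pi-\pi',\tilde q_k\rangle\ge0$. Therefore
$$v_k-v_{k-d}=\langle\pi-\pi',\tilde q_k\rangle+(1-\alpha)\langle\pi,\Delta_k\rangle+\alpha\langle\pi',\Delta_k\rangle\ge\min\Delta_k.$$
This yields $\operatorname{lo}(\Delta)\ge\gamma\operatorname{lo}(\Delta)-2\epsilon$, so $\operatorname{lo}(\Delta)\ge-\eta$.

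Put $f_k=(1-\alpha)\langle\pi_{k+1},\Delta_k\rangle$, so that $\operatorname{lo}(f)\ge-\eta$. We have
$$u_k\le\beta u_{k-d}+(1-\beta)\langle\pi,\tilde q_k\rangle=\beta u_{k-d}+(1-\beta)(v_k-f_k).$$
Unrolling gives $u\le\rho*(v-f)$ with $\rho(z)=E_\beta(z^d)$, and (5) follows. $\square$

With $\epsilon=0$ we obtain $h_k\to q_*$. The policies are then eventually optimal, so the nonnegative kernels of the three families are safe.

## B A necessary condition for convergence

We treat the scheme (3) for any fixed $m\ge1$. We index individual backups by $t$, so that $q_k=Q_{mk}$ and
$$Q_{t+1}=r+\gamma PV_t,\qquad V_t=\langle\pi_{\lfloor t/m\rfloor+1},Q_t\rangle.$$

### B.1 Entering a cycle from zero

A *strict cycle* is a periodic solution $(\bar Q_t)_{t\in\mathbb Z}$ such that $(\bar q_k)$ is not constant, and such that each state $s$ satisfies one of two conditions: $\bar h_k(s,\cdot)$ has a unique greedy action for all $k$, or $\bar Q_t(s,\cdot)$ is constant over actions for all $t$.

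**Lemma 1.** *If an MDP with discount $\gamma_0$ has a strict cycle, then $w$ cycles, with this $\gamma_0$. The same holds for games.*

*Proof.* Let $\gamma>\gamma_0$, and let $H$ be a large integer. From $(s,a)$, follow the original transition with probability $\gamma_0/\gamma$. Otherwise, enter a corridor of $H$ states, private to $(s,a)$, which ends in an absorbing state with zero reward. In these new states all actions are identical.

If the corridor has rewards $y_1,\dots,y_H$ and $Q_0=0$, its first state has value
$$Z_t(s,a)=\sum_{i\le\min(t,H)}\gamma^{i-1}y_i.$$
We can thus prescribe $Z_1,\dots,Z_{H-1}$ freely, and have $Z_t=0$ for $t\ge H$. On the original pairs,
$$Q_{t+1}=r+\gamma_0PV_t+(\gamma-\gamma_0)Z_t.$$
Choose $Z_1,\dots,Z_{H-1}$ successively so that $Q_t=\bar Q_t$ on these pairs for $2\le t\le H$.

Suppose that this equality holds up to some $t\ge H$, and let $k=\lfloor t/m\rfloor$. Since $Q_0=0$ and $Q_1=r$, on the original pairs we have
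$$\|h_k-\bar h_k\|_\infty\le C\sum_{j\ge k-1}|w_j|,$$
with $C$ independent of $H$. For large $H$, this is less than half the smallest margin of the unique greedy actions along the cycle. In the other original states, the choice of action does not affect $V_t$. Thus $V_t=\bar V_t$ and $Q_{t+1}=\bar Q_{t+1}$.

By induction the run follows the cycle forever, while the corridor values are eventually constant. $\square$

### B.2 Invariant vectors

Fix $n\ge2$ and let $N=mn$. A *signal* is a real function $x$ on $\mathbb Z_N$. Its score at iteration $k\in\mathbb Z_n$ is
$$\operatorname{sc}_k(x)=\sum_{j\ge0}w_j\,x\big(m(k-j)\big).$$
A *menu* is a family of signals $X=(x^k)_{k\in\mathbb Z_n}$ with $\operatorname{sc}_k(x^k)>\operatorname{sc}_k(x^l)$ for all $l\ne k$. Its *output* is the signal
$$\hat X(mk+i)=x^k(mk+i),\qquad0\le i<m.$$
A menu describes the action values at one state, and its output is the resulting state value. We may scale a menu by a positive number, or add a common signal to its members. The result is again a menu, and the output is transformed in the same way.

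A nonzero vector $e\in\mathbb R^{\mathbb Z_N}$ with zero sum is *invariant* if
$$e\cdot\hat X\ge\min_k\,e\cdot x^k\qquad\text{for every menu }X.$$

**Lemma 2.** *(a) If $w$ does not cycle, there is a vector $e$ all of whose translates are invariant. (b) If $w$ does not cycle on games, there is a vector $e$ such that $e$ and $-e$ are both invariant.*

*Proof.* (a) Suppose that no such vector exists. Let $\Pi$ be the orthogonal projection onto zero-sum signals, and let $e$ be a zero-sum signal of Euclidean norm one. For some translate $e'$ of $e$, the vector $-e'$ is not invariant. So there is a menu with $e'\cdot\hat X>\max_ke'\cdot x^k$. After adding a common multiple of $e'$, we may assume that
$$e'\cdot x^k<0<e'\cdot\hat X\qquad\text{for all }k.$$
For small $\eta>0$, the menu $Y$ given by $y^k=e'+\eta x^k$ then satisfies $\|\Pi y^k\|_2<1$ for all $k$, and $e'\cdot\hat Y>1$.

By compactness of the unit sphere, there are finitely many such menus $Y_s$ and a number $\Lambda>1$ with
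$$\max_{s,\ 0\le\ell<N}\ e\cdot\hat Y_s(\cdot-\ell)\ge\Lambda\qquad\text{for every zero-sum unit vector }e.$$
Set $\gamma_0=\Lambda^{-1/N}$. We build an MDP with states $(s,\ell)$, actions $a\in\mathbb Z_n$, and intended values
$$\bar V_t(s,\ell)=\gamma_0^\ell\,\hat Y_s(t-\ell).$$
For $\ell\ge1$, every action leads from $(s,\ell)$ to $(s,\ell-1)$ with zero reward, which is consistent with these values.

The convex hull of the signals $\gamma_0\Pi\bar V(s,\ell)$ has support function at least $\gamma_0^N\Lambda=1$. It therefore contains the unit ball of the zero-sum subspace, and in particular $\Pi y_s^a(\cdot+1)$. Hence, for each $(s,a)$, there are a constant $r_{s,a}$ and a probability vector $P_{s,a}$ such that
$$y_s^a(t+1)=r_{s,a}+\gamma_0\sum_{s',\ell}P_{s,a}(s',\ell)\,\bar V_t(s',\ell)\qquad\text{for all }t.$$
Use them as the reward and the transition of action $a$ at state $(s,0)$.

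Then $\bar Q_t((s,0),a)=y_s^a(t)$. The unique greedy action at iteration $k$ is $k\bmod n$, and the resulting value is $\hat Y_s(t)$, as intended. Since the greedy action changes, $(\bar q_k)$ is not constant. This is a strict cycle, and Lemma 1 gives a contradiction.

(b) Suppose that no such vector exists. If $-e$ is not invariant, proceed as above with $e'=e$. Otherwise $e$ is not invariant, and some menu has $e\cdot\hat X<\min_ke\cdot x^k$. The family $-X$ is then a menu for the minimizer, with $e\cdot(-\hat X)>\max_ke\cdot(-x^k)$. We use it in place of $X$ and give the corresponding state to the minimizer. The rest is unchanged. $\square$

### B.3 Duality

We view a summable sequence $f$ as a function on $\mathbb Z_n$ through $f(j)=\sum_{i\equiv j}f_i$. This respects sums and convolutions. We use two elementary facts.

**(F1)** On $\mathbb Z$ or $\mathbb Z_n$, if a summable $f$ is nonpositive off $0$ and has positive sum, then it has a nonnegative inverse. Indeed, $f=f(0)(\delta_0-c)$ with $c\ge0$ and $\|c\|_1<1$, so the Neumann series applies.

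**(F2)** Let $f_n$ be functions on $\mathbb Z_n$, bounded in $\ell^1$, with $n\to\infty$. Along a subsequence, $f_n(i)\to f_i$ for each fixed integer $i$. Then $f\in\ell^1(\mathbb Z)$ by Fatou's lemma, and $(f_n*w)(i)\to(f*w)_i$ by dominated convergence.

**Lemma 3.** *There are $n_0$ and $C$ such that, for $n\ge n_0$, menus exist, and*
$$\|f\|_1\le C\|f*w\|_1$$
*for every $f$ on $\mathbb Z_n$ that is nonnegative off one point.*

*Proof.* The autocorrelation $R_i=\sum_jw_jw_{j+i}$ is summable. For $i\ne0$ we have $|R_i|<R_0$, by the equality case of Cauchy–Schwarz. So there is $\kappa>0$ such that, for large $n$, its periodization satisfies $R(0)-R(i)\ge\kappa$ for all $i\ne0$ in $\mathbb Z_n$.

Signals with $x^k(m(k-j))=w(j)$ satisfy $\operatorname{sc}_k(x^l)=R(l-k)$, so they form a menu.

For the inequality, translate $f$ so that it is nonnegative off $0$. Let $S=\sum_if(i)$ and $S'=\sum_{i\ne0}f(i)$. Then $|S|\le\|f*w\|_1$, and
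$$-\|w\|_1\|f*w\|_1\le\sum_l(f*w)(l)\,w(l)=\sum_if(i)R(i)\le SR(0)-\kappa S'.$$
We conclude with $R(0)\le\|w\|_1^2$ and $\|f\|_1\le|S|+2S'$. $\square$

**Lemma 4.** *Let $n\ge n_0$ and let $e$ be invariant. Put $g^i(j)=e(i-mj)$ for $0\le i<m$ and $j\in\mathbb Z_n$. There are a probability vector $\lambda$ and functions $(f_j)_{j\in\mathbb Z_n}$ on $\mathbb Z_n$ such that, for all $j$,*
$$f_j*w=\lambda_jg^0-g^0(j)\delta_j,\qquad f_j\ge0\text{ off }j,\qquad\sum_lf_l=0,\tag{6}$$
$$\lambda_jg^i=g^i(j)\delta_j\qquad(1\le i<m).\tag{7}$$

*Proof.* Gordan's theorem states that if finitely many linear forms cannot be simultaneously positive, then a nontrivial nonnegative combination of them vanishes. By invariance, there are thus $\lambda_j,\mu_{jl}\ge0$, not all zero, such that
$$\sum_j\lambda_j\big(e\cdot x^{-j}-e\cdot\hat X\big)+\sum_{j\ne l}\mu_{jl}\big(\operatorname{sc}_{-j}(x^{-j})-\operatorname{sc}_{-j}(x^{-l})\big)=0$$
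for every family $X$ of signals. Since menus exist, $\lambda\ne0$, and we normalize $\sum_j\lambda_j=1$. Define
$$f_j=\sum_{l\ne j}\mu_{lj}\delta_l-\Big(\sum_{l\ne j}\mu_{jl}\Big)\delta_j.$$
These functions have the required signs and sum to zero. The vanishing of the coefficients of the variables $x^{-j}(i-ml)$, $l\in\mathbb Z_n$, gives the first equation of (6) for $i=0$, and (7) for $i\ge1$. $\square$

## C Proof of Theorem 1

Sufficiency was proved in Appendix A. Let $m=1$, and suppose that $w$ does not cycle. By Lemmas 2 and 4, for each $n\ge n_0$ there is a solution of (6) in which $g=g^0$ has zero sum and $\|g\|_1=1$. We leave the dependence on $n$ implicit. There are two cases, depending on whether
$$\liminf_{n\to\infty}\ \min_{j:\,g(j)\ne0}\frac{\lambda_j}{|g(j)|}\tag{8}$$
is zero or positive.

### C.1 The limit is zero

Let $j$ attain the minimum, and let $\phi=-\delta_{-j}*f_j/g(j)$. Along a subsequence,
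$$\|\phi*w-\delta_0\|_1=\lambda_j/|g(j)|\to0,$$
and $\phi$ has a fixed sign off $0$. By Lemma 3 and (F2), $w$ has an inverse $b$ with a single sign off $0$.

If $b\le0$ off $0$, then $w\ge0$ by (F1), and $w$ is in family (I). Otherwise $b\ge0$ off $0$, with a positive entry there, and it remains to prove that $w\ge0$.

Take $n$ large, and let $G=g*b$, which has zero sum. Convolving (6) with $b$ gives
$$\lambda_jG(i)\ge g(j)\,b(i-j)\qquad(i\ne j).\tag{9}$$
If $g(j)>0$, the right-hand side is nonnegative, and positive for some $i$. So $G\ge0$ off $j$, and $G(j)<0$. There is therefore exactly one such $j$, which we translate to $0$.

Then $\nu=g(0)\delta_0-g$ is nonnegative. The function $\psi=\nu*b=g(0)b-G$ has sum $g(0)>0$. It is nonpositive off $0$, because $G\ge\lambda_0G\ge g(0)b$ there. By (F1), $w=\psi^{-1}*\nu\ge0$ on $\mathbb Z_n$. Letting $n\to\infty$ gives $w\ge0$, and $w$ is in family (II).

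### C.2 The limit is positive: localization

Now there is $K$ with $|g(j)|\le K\lambda_j$ for all $j$ and all large $n$. Let $J=\{j:\lambda_j>0\}$. For $j\notin J$ we have $f_j*w=0$, so $f_j=0$ by Lemma 3. For $j\in J$, put $\theta_j=g(j)/\lambda_j$ and $F_j=f_j/\lambda_j$. Then
$$F_j*w=g-\theta_j\delta_j,\qquad F_j\ge0\text{ off }j,\qquad\sum_{j\in J}\lambda_jF_j=0.\tag{10}$$
The last two conditions force every $F_j$ to vanish off $J$. We have $|\theta_j|\le K$, so the norms $\|F_j\|_1$ are bounded by Lemma 3. Since $\sum_j\lambda_j|\theta_j|=1$, we can translate so that $0\in J$ and $|\theta_0|\ge1$.

We claim that $J$ stays within a bounded distance of $0$. Suppose instead that, along a subsequence, some $j\in J$ is at circular distance $\rho_n\to\infty$ from $0$. We have
$$\frac{F_j-F_0}{\theta_0}*w=\delta_0-\frac{\theta_j}{\theta_0}\delta_j,$$
so (F2) shows that $w$ has an inverse $b$.

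Let $G=g*b$. By (10), $G=F_l+\theta_l\,\delta_l*b$ for $l\in\{0,j\}$. Each $i\in\mathbb Z_n$ is at distance at least $\rho_n/2$ from one of these two points $l$, and then $G(i)\ge-K|b(i-l)|$. As $G$ has zero sum, its norm is twice that of its negative part, so
$$\|G\|_1\le4K\sum_{|i|\ge\rho_n/2}|b_i|\to0.$$
This contradicts $1=\|G*w\|_1\le\|G\|_1\|w\|_1$, and proves the claim.

We can now pass to a subsequence along which $J$ is fixed and $\lambda$, $\theta$, $g$ and the $F_j$ converge. We remove from $J$ the points where the limit of $\lambda$ vanishes. By (F2), we obtain a solution of (10) on $\mathbb Z$, with $J$ finite and
$$g=\sum_{j\in J}\lambda_j\theta_j\delta_j\ne0,\qquad\sum_jg(j)=0.$$
As before, every $F_j$ vanishes off $J$.

### C.3 The limit is positive: solving the equations

Translate so that $\min J=0$ and $\max J=D$. Since $g$ has at least two nonzero entries, $D\ge1$. In terms of generating functions, $g$ and the $F_j$ are polynomials of degree at most $D$, and
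$$F_j(z)\,w(z)=g(z)-\theta_jz^j\ne0\qquad(j\in J).\tag{11}$$
Thus $w$ is a rational function of $z^d$, where $d=\gcd J$. After substituting $z$ for $z^d$, we may assume that $\gcd J=1$. We write $F[i]$ for the coefficient of $z^i$ in $F$.

**Step 1: $\theta_0$ and $\theta_D$ are nonzero.** Suppose that $\theta_j=0$ for some $j\in J$. Then $F_j$ is nonzero, its coefficients sum to zero, and they are nonnegative off $j$. So $F_j[j]<0$.

Take two distinct points $i,i'$ in the support of $g$. Both differ from $j$, so $(F_j-F_i)[j]<0$. By (11),
$$F_j-F_{i'}=\frac{\theta_{i'}}{\theta_i}\,z^{i'-i}\,(F_j-F_i).$$
The left-hand side is supported in $J$, so $j+(i'-i)\in J$. By symmetry, $j-(i'-i)\in J$. Hence $j$ is neither $0$ nor $D$.

**Step 2: $w$ has degree at most one.** Write $w=A/B$, with coprime real polynomials $A$ and $B$. By (11),
$$(F_j-F_0)A=(\theta_0-\theta_jz^j)B.$$
So $A$ divides $\theta_0-\theta_jz^j$ for every $j\in J$. Taking $j=D$ shows that the roots of $A$ are simple and nonzero, and that $\deg B\le\deg A$. Two roots $\zeta,\zeta'$ satisfy $(\zeta/\zeta')^j=1$ for all $j\in J$, and are therefore equal.

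If $A$ is constant, then $w=1$ and we are done. Otherwise
$$w(z)=\frac{c_0+c_1z}{1-\beta z},$$
where $|\beta|<1$ by summability, and $c_0+c_1=1-\beta>0$. The root $\zeta=-c_0/c_1$ satisfies $\theta_j=\theta_0\zeta^{-j}$ for all $j\in J$. Since $g$ takes both signs, $\zeta<0$. Thus $c_0,c_1>0$.

**Step 3: $\beta\ge0$.** Suppose that $\beta<0$. Put $y=z/\zeta$ and $\kappa=\beta\zeta>0$. Equation (11) becomes
$$c_0F_j=\theta_0\Big(\sum_{l\in J}\lambda_ly^l-y^j\Big)\Big(\kappa+\frac{1-\kappa}{1-y}\Big).$$
Choose $i\in J$ with $\theta_i<0$, and let $\Lambda_i=\sum_{l\le i}\lambda_l$. For $j\in J\setminus\{i\}$, the condition $F_j[i]\ge0$ reads
$$\kappa\lambda_i+(1-\kappa)\big(\Lambda_i-\mathbf 1[i>j]\big)\le0.$$

- If $i>0$, the choice $j=0$ forces $\kappa<1$ and $\Lambda_i<1$, so $i<D$.
- If $i<D$, the choice $j=D$ forces $\kappa>1$. It also forces $i>0$, since for $i=0$ the left-hand side equals $\lambda_0>0$.

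At least one of the two hypotheses holds, hence both do, and the conclusions on $\kappa$ are contradictory. So $\beta\ge0$. Undoing the substitution, $w$ is in family (III), with $\alpha=c_0/(1-\beta)$. $\square$

### C.4 Corollary 1 and the table

Let $w\ne1$ be safe and finitely supported. It is not in family (I), since the Neumann series in (F1) would then have infinite support. In family (III), finite support means $\beta=0$.

In family (II), write $b=b_0\delta_0+c$, with $c\ge0$, $c_0=0$ and $c\ne0$. Then $c*w=\delta_0-b_0w$. Let $d$ and $D$ be the smallest and the largest point of the support of $w$, and let $c_i>0$. Both $i+d$ and $i+D$ belong to $\{0\}\cup\operatorname{supp}w$. The second gives $i<0$, and the first then gives $i=-d$. So $w(z)=z^d/(c_{-d}+b_0z^d)$, and finite support forces $w=z^d$.

Conversely, the kernels of Corollary 1 are in family (III). $\square$

For the first three rows of the table, we use the theorem of Kaluza (1928): if $w_j>0$ for all $j$ and $w_j^2\le w_{j-1}w_{j+1}$ for all $j\ge1$, then the nonconstant coefficients of the formal series $1/w(z)$ are nonpositive. Mixtures of geometric sequences satisfy the hypothesis by Cauchy–Schwarz. Writing $1/w=b_0-c$, the identity $cw=b_0w-1$ between nonnegative series shows that $c$ is summable. These kernels are thus in family (I).

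Next, up to positive factors, the inverses of $z^dE_\beta$ and $z^dE_\beta E_{\beta'}$ are
$$z^{-d}(1-\beta z)\qquad\text{and}\qquad z^{-d}\big(1-(\beta+\beta')z+\beta\beta'z^2\big).$$
They have a single sign off $0$ exactly in the cases listed as safe. A kernel of family (III) with two consecutive positive weights has $w_1>0$ and at most one pole, counted with multiplicity. This excludes the other cases. The remaining rows follow from Corollary 1 and from the condition $w\ge0$.

## D Proof of Theorem 2

**Sufficiency.** For $w=E_\beta$, we have $(1-\beta)q_k=h_k-\beta h_{k-1}$. As in Vieillard et al. (2020a), greediness gives $\langle\pi_{k+1}-\pi_k,q_k\rangle\ge0$ for $k\ge1$. So if $\pi$ is the policy used to compute $Q_t$ from $Q_{t-1}$, then $Q_{t+1}\ge T_\pi Q_t$. Therefore
$$\min(Q_{t+1}-Q_t)\ge\gamma\min(Q_t-Q_{t-1}).$$
The sequence $(Q_t)$ is bounded and its decrements are summable, so it converges to some $q$. Then $h_k\to q$, and
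$$Q_{mk+1}-T_*h_k=\gamma P\langle\pi_{k+1},q_k-h_k\rangle\to0.$$
Hence $q=T_*q=q_*$.

**Necessity.** Suppose that $w$ does not cycle. Take $n$ large and $e$ as in Lemma 2(a), so that Lemma 4 applies to each translate of $e$.

By (7), if $g^i\ne0$ for some $i\ge1$, then $g^i$ is supported on a single point $j$, and $\lambda=\delta_j$. Since $m\ge2$, any residue class modulo $m$ can be translated to a nonzero one. So each class contains at most one point of the support of $e$.

Choose two points at which $e$ has opposite signs, and call them $t$ and $t'$, in either order. Translate and rescale so that $t=0$ and $e(0)=\sigma\in\{-1,1\}$. Write $t'=i-mj$, with $1\le i<m$ and $j\in\mathbb Z_n$. Then $g^0=\sigma\delta_0$ and $\lambda=\delta_j$.

If $j\ne0$, (6) gives $f_j*w=\sigma\delta_0=-f_0*w$. So $w$ has an inverse $b=\sigma f_j=-\sigma f_0$ on $\mathbb Z_n$. By the sign conditions, $b$ is supported in $\{0,j\}$, with $\sigma b(0)\ge0\ge\sigma b(j)$. As $b$ sums to one,
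$$b(0)\ge1\ \text{ if }\sigma=1,\qquad b(0)\le0\ \text{ if }\sigma=-1.\tag{12}$$

The inverse is unique, so $j\ne0$ cannot hold for both orders of the two points. For one order we thus have $t'-t\in\{1,\dots,m-1\}$, and for the other order we then have $j=1$. Hence $b$ is supported in $\{0,1\}$, and it satisfies one of the inequalities in (12).

By Lemma 3 and (F2), we can let $n\to\infty$. We obtain $(b_0+b_1z)w(z)=1$, where $b_0+b_1=1$ and either $b_0\ge1$ or $b_0\le0$. Summability of $w$ requires $|b_1|<|b_0|$, which rules out $b_0\le0$. So $w=E_\beta$ with $\beta=1-1/b_0\in[0,1)$. $\square$

## E Proof of Theorem 3

The kernel $w=1$ is safe because $T_*$ is a contraction. Suppose that $w$ does not cycle on games. Then it does not cycle on MDPs, so it belongs to one of the families of Theorem 1.

For odd $n$, it therefore has an inverse $b$ on $\mathbb Z_n$. This is clear in families (I) and (II). In family (III), a zero of $w$ on the unit circle requires $z^d=-1$, which no root of unity of odd order satisfies.

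Take $n$ large and odd. By Lemmas 2(b) and 4, there is a nonzero zero-sum $g$ such that (6) has a solution $(\lambda,f)$ for $g$ and a solution $(\lambda',f')$ for $-g$. The function $G=g*b$ is nonzero and has zero sum. As in (9),
$$\lambda_j'G(i)\le g(j)\,b(i-j)\le\lambda_jG(i)\qquad(i\ne j).\tag{13}$$

If $\lambda=\lambda'$, then each $f_j=\lambda_jG-g(j)\delta_j*b$ vanishes off $j$. Since $\sum_jf_j=0$, they all vanish. So $\lambda_jg=g(j)\delta_j$ for all $j$, which is impossible because $g$ has at least two nonzero entries.

There are thus $j_+$ and $j_-$ with $\lambda_{j_+}>\lambda'_{j_+}$ and $\lambda_{j_-}<\lambda'_{j_-}$. By (13), $G\ge0$ off $j_+$ and $G\le0$ off $j_-$. So the support of $G$ is $I=\{j_+,j_-\}$, and $G$ takes both signs there. Applying (13) again, $\lambda_j=\lambda'_j$ for every $j\notin I$.

Suppose that $b(p)\ne0$ for some $p\ne0$. If $g(j)\ne0$, then (13) gives $G(j+p)\ne0$. As $g$ has at least two nonzero entries, its support is exactly $I-p$.

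For odd $n$, no nonzero translation preserves a two-point subset of $\mathbb Z_n$. So $p$ is unique, and some $j$ in the support of $g$ lies outside $I$. For this $j$,
$$g(j)\,b(i-j)=\lambda_jG(i)\qquad\text{for all }i\ne j.$$
The left-hand side is nonzero for exactly one such $i$, and the right-hand side for zero or two. This contradiction shows that $b=\delta_0$.

Hence $w=\delta_0$ on $\mathbb Z_n$ for all large odd $n$, and so $w(z)=1$. $\square$

## F Proof of Proposition 2

We use the notation of Appendix A, with $\epsilon=0$. Inequality (4) holds for every $w\ge0$, and gives $\operatorname{lo}(q_*-q)\ge0$. Let $x=-\operatorname{lo}(q-q_*)$, which is then nonnegative. We have
$$v_k-v_*=(u_k-v_*)+\Big\langle\pi_{k+1},\sum_{j\ge1}w_j(q_k-q_{k-j})\Big\rangle.$$
The functional $\operatorname{lo}$ is at least $-x$ on the first term, and at least $-(1-w_0)x$ on the second. Since $q_{k+1}-q_*=\gamma P(v_k-v_*)$, we get $x\le\gamma(2-w_0)x$. If $\gamma(2-w_0)<1$, then $x=0$ and $q_k\to q_*$.

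For the window, let $\gamma>M/(2M-2)$. Section 7 gives a strict cycle at any discount strictly between $M/(2M-2)$ and $\gamma$. Lemma 1 turns it into an eventually periodic, nonconvergent run from $q_0=0$ at discount $\gamma$. $\square$
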